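# A Short Proof of the Boosting Theorem for Multi-class Cost-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-sensitive boosting turns a weak binary learner into a predictor of low expected cost. Abe, Zadrozny and Langford proved that, on a problem with $k$ classes, $T$ rounds of their method GBSE-T multiply the training cost by at most $\exp(-\gamma\alpha T/k)$. This paper gives a short, self-contained proof with the same hypotheses and the same constant. The proof puts one price on accepting a label and another on rejecting it. Written in these prices, the weak learning condition gives the required decrease in cost in one line.

**Keywords**

cost-sensitive learning, multi-class classification, boosting, reductions

## 1. INTRODUCTION

When a classifier can err in several ways, each with its own cost, a single weight per example cannot describe the learning problem. Abe, Zadrozny and Langford [1] addressed this by weighting every example-label pair and repeatedly asking a binary learner which labels to accept. Their main result (Theorem 2 of [1]) is that one version of this method, GBSE-T, reduces the training cost geometrically.

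Related work falls into three groups. The first converts two-class costs into example weights: the target is the cheaper answer, and the weight is the difference between the two costs [5, 9]. The second bounds a multi-class loss by a sum of binary losses, one per label, as in analyses of one-against-all methods [3, 8]. The proof below borrows from both. The third develops other multi-class boosting methods. Mukherjee and Schapire [7] and Appel, Burgos-Artizzu and Perona [2] treat different algorithms under different weak learning conditions. Lozano and Abe [6], whose paper I know only from its abstract, give convergence rates for a family of $p$-norm methods and interpret GBSE-T in terms of that family.

The only proof of the theorem itself that I know is the original. It introduces an auxiliary problem with signed weights, proves a lemma relating that problem to binary accuracy, and derives a correction term for examples with no accepted label. It then combines these in a chain of nine equalities and inequalities.

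This paper replaces that calculation with one idea: *charge an accepted label its own cost, and charge a rejected label a $1/k$ share of the current ensemble's cost.* Rejecting everything then costs exactly what the ensemble costs, and answering perfectly saves at least one share in $k$. A weak learner, by definition, obtains a fraction $\gamma$ of the perfect saving.

## 2. PRELIMINARIES

The setting is that of [1].

### 2.1 Cost-sensitive and weighted samples

Let $Y$ be a set of $k$ labels. A cost-sensitive sample $S$ is a list of $m$ examples $(x,\vec C)$, where $x\in X$ and $C_y$ is the cost of predicting $y$. As in [1], every cost vector is normalized so that
$$\min_{y\in Y} C_y=0 .$$

A weighted binary sample is a list of entries $(z,\ell,c)$, each with an input $z$, a target $\ell\in\{0,1\}$ and a weight $c\ge0$. If $b$ assigns an answer in $\{0,1\}$ to each entry, $W(b)$ denotes the total weight of the entries that $b$ answers correctly. A binary hypothesis gives such an assignment. Two further assignments are $\mathbf 0$, which always answers $0$, and $\boldsymbol\ell$, which always answers the target. The latter need not come from any hypothesis.

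### 2.2 Hypotheses and their costs

A *stochastic* hypothesis $H$ gives a distribution $H(\cdot|x)$ on $Y$ for each $x$. Its cost on one example and its total cost on $S$ are
$$C_{H(x)}=\sum_{y\in Y}H(y|x)\,C_y,\qquad L(H)=\sum_{(x,\vec C)\in S}C_{H(x)} .$$
Thus $L$ is nonnegative and linear in $H$, and $L(H)/m$ is the empirical expected cost.

A *relational* hypothesis is a map $h:X\times Y\to\{0,1\}$. It *accepts* $y$ at $x$ if $h(x,y)=1$, and *rejects* it otherwise.

## 3. THE METHODOLOGY

### 3.1 The method GBSE-T

Figure 1 states the algorithm of [1], with its subprocedure **Stochastic** written out as step 2(c).

---

Input: a sample $S$, a weighted binary learner $A$, a number of rounds $T$, and a step size $\alpha\in[0,1)$.

1. Let $H_0(\cdot|x)$ be uniform on $Y$ for every $x$.
2. **For** $t=1,\dots,T$:
   - (a) For each $(x,\vec C)\in S$ and $y\in Y$, put the entry $\big((x,y),\,I(w\ge0),\,|w|\big)$ in $S_t$, where $w=C_{H_{t-1}(x)}/k-C_y$ and $I$ is the indicator function.
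   - (b) Let $h_t=A(S_t)$.
   - (c) Let $f_t(\cdot|x)$ be uniform on the labels that $h_t$ accepts at $x$. If there are none, let $f_t(\cdot|x)=H_{t-1}(\cdot|x)$.
   - (d) Let $H_t=(1-\alpha)H_{t-1}+\alpha f_t$.
3. Return $H_T$.

Figure 1: Method *GBSE-T*

---

### 3.2 The performance guarantee

**DEFINITION 1** ([1]). *A learner satisfies the* weak learning condition *with parameter $\gamma>0$ on a weighted binary sample if its output $h$ satisfies*
$$W(h)\ \ge\ W(\mathbf 0)+\gamma\big(W(\boldsymbol\ell)-W(\mathbf 0)\big). \tag{1}$$

Here $W(\mathbf 0)$ is the weight of the entries with target $0$, and $W(\boldsymbol\ell)-W(\mathbf 0)$ is the weight of those with target $1$. So (1) is Eq. 5 of [1] multiplied by the sample size.

**THEOREM 1** (Theorem 2 of [1]). *If $A$ satisfies the weak learning condition with parameter $\gamma$ on $S_1,\dots,S_T$, then*
$$L(H_T)\ \le\ \exp\Big\{-\frac{\gamma\alpha}{k}\,T\Big\}\,L(H_0).$$

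Dividing by $m$ gives the statement for the empirical expected cost.

**Proof**

Fix a round, and write $H,h,f$ for $H_{t-1},h_t,f_t$. On each entry of $S_t$, charge
$$C_y\ \text{ for accepting},\qquad C_{H(x)}/k\ \text{ for rejecting},$$
and let $U(b)$ be the total charge for an assignment $b$. Three facts follow by considering one example of $S$ at a time.

- $U(\mathbf 0)=L(H)$, because $k$ rejections cost $C_{H(x)}$.
- $U(\boldsymbol\ell)\le(1-1/k)L(H)$. By step 2(a), the target is the cheaper answer. It is therefore free on a zero-cost label, and costs at most $C_{H(x)}/k$ on each of the other $k-1$ labels.
- $L(f)\le U(h)$. If $h$ accepts some labels, $f$ pays the average of their costs and $h$ pays at least their sum. If $h$ accepts none, both pay $C_{H(x)}$.

The weight of an entry is the difference between its two prices, which is the amount saved by giving the target answer. Hence $W(b)=M-U(b)$, where $M$ is the sum over all entries of the higher price. Substituting this in (1) cancels $M$ and gives the middle inequality in
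$$L(f)\ \le\ U(h)\ \le\ (1-\gamma)\,U(\mathbf 0)+\gamma\,U(\boldsymbol\ell)\ \le\ \Big(1-\frac\gamma k\Big)L(H). \tag{2}$$
By linearity,
$$L(H_t)=(1-\alpha)L(H)+\alpha L(f)\le\Big(1-\frac{\gamma\alpha}{k}\Big)L(H)\le e^{-\gamma\alpha/k}L(H).$$
Applying this for $t=1,\dots,T$ proves the theorem. **Q.E.D.**

## 4. DISCUSSION

The proof shares with [1] the plan of contracting the cost in each round, the use of a zero-cost label, and the bound of an average by a sum. The identity $W=M-U$ is the usual conversion of two-class costs into weights [5, 9], read backwards, and it takes the place of Lemma 1 of [1]. Charging a price for declining to predict goes back to Chow [4].

The simplification comes from the choice of $U$. The original proof compares the cost of $f$ with the summed cost of the accepted labels alone. That comparison fails when no label is accepted, so a correction term must be carried through the calculation and finally absorbed by counting the rejected labels. Once rejections have a price, the same case is an equality. The correction term, the counting step and the auxiliary signed problem are then unnecessary. The prices also explain the division by $k$ in step 2(a): it makes $k$ rejections cost the same as one fallback to the ensemble.

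Two extensions can be read from the proof. First, step 2(c) may use any distribution on the accepted labels, since every weighted average of nonnegative costs is at most their sum.

Second, the same bound holds for the undivided weights $w=C_{H(x)}-C_y$ of the method GBSE in [1], provided step 2(c) is replaced by the following rule: draw a uniform label, output it if it is accepted, and otherwise draw from $H$. To see this, charge $C_y/k$ for accepting and $C_{H(x)}/k$ for rejecting. The first two facts in the proof are unchanged, the third becomes $L(f)=U(h)$, and $W=k(M-U)$, so (2) follows as before. No claim is made here about GBSE with its original step 2(c).

## 5. REFERENCES

[1] N. Abe, B. Zadrozny, and J. Langford. An iterative method for multi-class cost-sensitive learning. In *Proceedings of the Tenth International Conference on Knowledge Discovery and Data Mining*, 2004.

[2] R. Appel, X. Burgos-Artizzu, and P. Perona. Improved multi-class cost-sensitive boosting via estimation of the minimum-risk class. arXiv:1607.03547, 2016.

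[3] A. Beygelzimer, J. Langford, and B. Zadrozny. Weighted one-against-all. In *Proceedings of the Twentieth National Conference on Artificial Intelligence*, 2005.

[4] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1):41–46, 1970.

[5] C. Elkan. The foundations of cost-sensitive learning. In *Proceedings of the Seventeenth International Joint Conference on Artificial Intelligence*, pages 973–978, 2001.

[6] A. C. Lozano and N. Abe. Multi-class cost-sensitive boosting with p-norm loss functions. In *Proceedings of the Fourteenth International Conference on Knowledge Discovery and Data Mining*, 2008.

[7] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497, 2013.

[8] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

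[9] B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *Proceedings of the Third IEEE International Conference on Data Mining*, pages 435–442, 2003.
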